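# Improving Generalization Performance beyond Order $1/n^2$ by Data-Dependent Regularization of Misspecified Piecewise Smooth Models

Claude

*Autonomous unpublished manuscript*

The asymptotic theory behind the network information criterion (NIC) gives a regularization term a strength of order one and predicts a reduction of the generalization error of order $1/n^2$, where $n$ is the number of examples. In this letter, we ask for the largest reduction that any learning rule can guarantee over a small nonparametric neighborhood of a data distribution. We assume a compact sample space, a density that is bounded above and below but need not be smooth, and a parameter ball on which the expected loss is strongly convex. For smooth losses, we prove that the order is $1/n^2$. For differentiable piecewise smooth losses, such as the Huber loss, it can be larger by a power of $n$. Suppose that the second derivative jumps across transversal hypersurfaces in $k\ge4$ dimensions. Under a rank condition and a generic misspecification condition, the exact order is $n^{-2+\gamma}$ with $\gamma=2(k-3)/(5k-3)$. We attain it by an explicit data-dependent regularizer of strength $n^{\gamma/2}$, and we show that no smaller order of strength suffices. The effect disappears for well-specified likelihood models.

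## 1 Introduction

For a regular learning machine, the minimizer of the training error has an expected excess loss of about $\mathrm{tr}(Q^{-1}G)/2n$. Here $Q$ is the Hessian of the expected loss, and $G$ is the covariance of the loss gradient. This formula underlies the NIC (Murata, Yoshizawa, & Amari, 1994), which does not require the model to contain the true distribution. Following Amari and Murata (1997), Park, Murata, and Amari (2004) carried the expansion one order further. They found an optimal regularization strength of order one, with a gain of order $1/n^2$, and proposed to estimate this strength from the data.

Once regularization may depend on the data, it is natural to ask how much it can achieve at best. A large gain at a single distribution means little, since a rule can simply guess the answer. We therefore study the gain that can be guaranteed simultaneously for all distributions near a given one.

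In smooth parametric families, such gains have order $1/n^2$ (Levit, 1980; Bickel, 1981; Ghosh & Sinha, 1981). Larger second-order terms are known in nonparametric and semiparametric problems (Golubev & Levit, 1996; Dalalyan, 2007), and smoothing a nonsmooth criterion can give a larger gain (Falk, 1984; Fernandes, Guerre, & Horta, 2021). Those results rely on smoothness of the unknown distribution or signal. To our knowledge, the order of the guaranteed gain has not been determined for general losses without such smoothness, which is the natural setting of the NIC.

In this letter, we obtain three results under the regularity conditions of section 2.1.

1. For smooth losses, no learning rule guarantees more than $C/n^2$. Thus the order found by Park et al. is optimal among all algorithms.
2. For piecewise smooth losses, this ceiling fails above a critical dimension when a rank condition and a misspecification condition hold. We find the exact order, without logarithmic gaps. The loss may have any fixed number of continuous derivatives.
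3. For well-specified likelihood models, the ceiling holds in every dimension.

The second result is driven by the matrix $Q^{-1}G$ of the NIC. Its trace determines the first-order error, while its deviation from a multiple of the identity makes the larger gain possible. All gains considered here are of lower order than the first-order error.

The construction draws on several older ideas. Improving an estimator through a differential inequality is the method of Stein (1981) and Brown (1979). Obtaining a new direction from noncommuting vector fields is the mechanism of Hörmander (1967). Our test functions are curved versions of ridgelets (Candès, 1999). The converse uses integration by parts in a prior, as in the van Trees inequality (Gill & Levit, 1995).

## 2 Theory of the Gain from Regularization

**2.1 Learning Machines and Distributions.** An example is $z=(x,y)\in X\times Y$, where $X\subset\mathbb R^k$ and $Y\subset\mathbb R$ are compact and $X$ has interior points. Let $\lambda$ be the product of Lebesgue measure on $X$ and a finite measure with support $Y$. The parameter $\theta$ ranges over a closed ball $\Theta\subset\mathbb R^m$. We write $\nabla$ for differentiation in $\theta$ and $\tau$ for transposition.

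The loss has the form

$$d(z,\theta)=F\big(z,\theta,(\varphi_1)_+^{q+1},\dots,(\varphi_H)_+^{q+1}\big),\qquad \varphi_j=\varphi_j(x,\theta).\tag{2.1}$$

Here $q\ge1$ is an integer, and $F$ and the $\varphi_j$ are $C^\infty$ on the surrounding Euclidean spaces. The case $H=0$ is that of a smooth loss. We call $\{\varphi_j=0\}$ a *kink*. We assume that kinks are transversal: at each point of $X\times\Theta$, the $x$-gradients of those $\varphi_j$ that vanish are linearly independent. Put

$$\ell=\nabla d,\qquad s=q+\tfrac12 .$$

The gradient $\ell$ is Lipschitz. In $\nabla\ell$, we read $t_+^0$ as $1\{t>0\}$.

For a distribution $P$, let $L_P(\theta)=E_P[d(z,\theta)]$, let $\theta^*$ be its minimizer, and put

$$Q=E_P[\nabla\ell(z,\theta^*)],\qquad G=E_P[\ell(z,\theta^*)\ell(z,\theta^*)^\tau],\qquad A=Q^{-1}G .$$

We call $P$ *regular with constant* $\Lambda$ if

- its density $p=dP/d\lambda$ satisfies $1/\Lambda\le p\le\Lambda$;
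- $\nabla\nabla L_P\succeq I/\Lambda$ on $\Theta$, and $G\succeq I/\Lambda$;
- $\theta^*$ is at distance at least $1/\Lambda$ from the boundary of $\Theta$.

For a neural network, $\Theta$ is thus a ball around a nondegenerate optimum. The positive constants $c$ and $C$ may depend on the loss and the class of distributions, but not on $n$ or on the member of the class.

Given independent examples $D=\{z_1,\dots,z_n\}$, let $\hat L=n^{-1}\sum_i d(z_i,\cdot)$. The unregularized and regularized estimators are

$$\hat\theta=\operatorname*{argmin}_{\Theta}\hat L(\theta),\qquad \bar\theta=\operatorname*{argmin}_{\Theta}\Big\{\hat L(\theta)+\frac\alpha n r(\theta)\Big\},\tag{2.2}$$

with ties broken lexicographically. Both $\alpha$ and $r$ may depend on $D$.

**2.2 Limits for Arbitrary Learning Rules.** The *guaranteed gain* on a class $\mathcal P$ is

$$\Gamma_n(\mathcal P)=\sup_{\tilde\theta}\ \inf_{P\in\mathcal P}\ E_D\big[L_P(\hat\theta)-L_P(\tilde\theta)\big],\tag{2.3}$$

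where $\tilde\theta$ ranges over all measurable rules with values in $\Theta$. Fix a regular $P_0$ with optimum $\theta_0$, and let

$$\mathcal P_\delta=\{P:\ |dP/dP_0-1|\le\delta\}.$$

For small $\delta$, its members are regular with a common constant, and their pairs $(\theta^*,A)$ are within $C\delta$ of the pair of $P_0$.

When $k>2s$, we define an exponent and two length scales by

$$\gamma=\frac{k-2s}{k+sk-s},\qquad \rho=n^{-\gamma/2},\qquad h=\rho\,(n\rho)^{-1/k}.\tag{2.4}$$

They satisfy

$$nh^{2s}=\rho^{-2},\qquad(\rho/h)^k=n\rho,\qquad n^{-1/3}\le h=o(\rho).\tag{2.5}$$

Upper bounds on the gain follow from two lemmas.

**Lemma 1.** *Draw $P$ from a prior on distributions that are regular with constant $\Lambda$, and let $\mu=E[\nabla L_P(\hat\theta)\mid D]$. The average gain of any rule $\tilde\theta$ is at most*

$$\min\Big\{\tfrac\Lambda2E|\mu|^2,\ \big(E|\mu|^2\,E|\tilde\theta-\hat\theta|^2\big)^{1/2}\Big\}.$$

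**Lemma 2.** *For any sufficiently small $\rho$ and any $h\le\rho/4$, there are finitely many functions $f_j(z)$ and coefficients $c_j(\theta)\in\mathbb R^m$ such that, for $|\theta-\theta_0|\le\rho$,*

$$\sum_j|f_j|\le C,\qquad\int\sum_j|f_j|\,d\lambda\le C\rho,\qquad\Big\|\ell(\cdot,\theta)-\sum_jc_j(\theta)f_j\Big\|_{L^2(\lambda)}\le Ch^s,$$

*and $\sum_j|c_j(\theta)|^2\le C(\rho^{-2}+V)$. We may take $V=1$ if $H=0$ or $k<2s$, $V=\log^3(1/h)$ if $k=2s$, and $V=h^{2s}\rho^{-1}(\rho/h)^k$ if $k>2s$.*

The proofs are in appendixes A and B. We call the model *well specified* if there is a measure $\lambda_0$ such that $e^{-d(z,\theta)}\lambda_0(dz)$ is a probability measure for every $\theta\in\Theta$ and equals $P_0$ at $\theta_0$.

**Theorem 1.** *Let $P_0$ be regular, let $\delta>0$ be sufficiently small, and let $n$ be large. Then $\Gamma_n(\mathcal P_\delta)\ge cn^{-2}$, and the following hold.*

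*(a) If $H=0$, or $k<2s$, or the model is well specified, then $\Gamma_n(\mathcal P_\delta)\le Cn^{-2}$.*

*(b) If $k=2s$, then $\Gamma_n(\mathcal P_\delta)\le Cn^{-2}\log^3n$.*

*(c) If $k>2s$, then $\Gamma_n(\mathcal P_\delta)\le Cn^{-2+\gamma}$. Moreover, an estimator 2.2 with a $1$-Lipschitz regularizer and $0\le\alpha\le\alpha_n$ guarantees at most $C(1+\alpha_n)n^{-2+\gamma/2}$.*

The upper bounds are proved in appendix C and the lower bound in appendix D.

**2.3 Exact Order under Misspecification.** Let $\theta$ be interior to $\Theta$, and let $A$ be an invertible matrix. We call $(\theta,A)$ *twisted* if there are a function $\varphi=\varphi_j$ and a point $z_0=(x_0,y_0)$, with $x_0$ interior to $X$ and $y_0\in Y$, such that the following hold at $(z_0,\theta)$.

- **(T1)** $\varphi=0$, no other $\varphi_i$ vanishes, and the derivative of $F$ in its $j$th kink argument is nonzero.
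- **(T2)** For a basis $v_2,\dots,v_k$ of the tangent space of the kink in $\mathbb R^k$, the vectors $\nabla\varphi,\partial_{v_2}\nabla\varphi,\dots,\partial_{v_k}\nabla\varphi$ are linearly independent.
- **(T3)** $\nabla\varphi$ is not an eigenvector of $A^\tau$.

A regular distribution is twisted if its pair $(\theta^*,Q^{-1}G)$ is twisted. By the implicit function theorem, twisted pairs form an open set.

Condition T1 says that the kink is present, and T2 says that the parameter can shift and tilt it. Condition T3 is the misspecification condition. It fails under the information matrix equality $G=Q$ (see White, 1982), and we show in section 4 that it is generic.

**Theorem 2.** *Let $k>2s$, and let $P_0$ be regular and twisted. For sufficiently small $\delta>0$ and all large $n$,*

$$c\,n^{-2+\gamma}\le\Gamma_n(\mathcal P_\delta)\le C\,n^{-2+\gamma}.\tag{2.6}$$

*This order is attained by an estimator 2.2 with a $1$-Lipschitz data-dependent regularizer and a strength of order $n^{\gamma/2}$. No smaller order of strength attains it with such a regularizer.*

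Theorem 2 follows from theorem 1(c) and theorem 3 below. For $q=1$, the exponent is $2(k-3)/(5k-3)$, which is positive from $k=4$ on and tends to $2/5$. For general $q$, the loss has $q$ continuous derivatives, and the effect begins at $k=2q+2$.

## 3 Proposed Method

Moving $\hat\theta$ by $-(\alpha/n)g$, for a bounded statistic $g$, gains about $(\alpha/n)\nabla L_P(\hat\theta)\cdot g$ and costs $O(\alpha^2/n^2)$. We therefore seek a bounded $g$ that is strongly correlated with the unknown gradient.

The correlation can be computed by adding one example, as in stability analysis (Bousquet & Elisseeff, 2002). Let $D^+=D\cup\{z'\}$ with an independent $z'\sim P$, and define

$$\mathcal Tg=-n\,E_{z'}\big[\ell(z',\hat\theta)\cdot\{g(D^+)-g(D)\}\big].\tag{3.1}$$

**Lemma 3.** *Let $g$ be a symmetric statistic of samples of size $n$ or $n+1$, with $|g|\le C$. Uniformly over $P$ regular with constant $\Lambda$,*

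$$nE[\nabla L_P(\hat\theta)\cdot g(D)]=E[\mathcal Tg]+O(E|g(D^+)|)+o(1).$$

For a fixed smooth function of $\hat\theta$, the right side is bounded. We will make it of order $1/\rho$, with the scales 2.4.

**3.1 Probes of the Kink.** Fix a twisted pair. Near the point in its definition,

$$\ell=\ell_0+\ell_1,\qquad\ell_1=\nabla\big[c_*(z,\theta)\varphi_+^{q+1}\big],$$

where $\ell_0$ and $c_*$ are smooth and $c_*\ne0$. By T3, the vectors $\nabla\varphi$ and $(A^{-1})^\tau\nabla\varphi$ are not parallel. Hence there is an antisymmetric matrix $J$ with

$$c_*\,\nabla\varphi^\tau A^{-1}J\,\nabla\varphi\ge c>0.\tag{3.2}$$

Choose a smooth cutoff $\kappa\ge0$ with $\kappa(z_0)>0$ and small support. Then choose a small neighborhood $\mathcal O$ of the pair, so that equation 3.2 persists on $\operatorname{supp}\kappa\times\mathcal O$.

Let $b=\sup|\nabla\varphi|$. Take $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge0$ on $[-b,\infty)$, $\psi\ge1$ on $[b+1,b+2]$, and vanishing moments of orders $0,\dots,k-1$. The moments can be canceled on $(-\infty,-b)$. For a parameter value $a$, define the probe

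$$e_a(z)=h^{-1/2}\kappa(z)\,\psi\big(\varphi(x,a)/h\big).$$

Let $\mathcal H$ be the dual of the Sobolev space $W^{k+1,2}(\mathbb R^{k+1})$. It is a Hilbert space in which the point masses $\delta_z$ have constant norm and multiplication by a smooth compactly supported function is bounded. Write $U(1)$ for the value of $U\in\mathcal H$ on a fixed test function that equals one on $X\times Y$.

**Lemma 4.** *If $\operatorname{supp}\kappa$ and $\mathcal O$ are small enough, then for $(\theta,A)\in\mathcal O$, $h\le t\le2\rho$, large $n$, and bounded $f$,*

$$t^{-m}\int_{|a-\theta|\le t}\Big\|\int f e_a\,\delta_z\,d\lambda\Big\|^2da\le C\Big(\frac ht\Big)^k\int_{|\varphi(x,\theta)|\le Ct}f^2\,d\lambda .$$

This explains the scales. Near the optimum there are about $(\rho/h)^k$ nearly orthogonal probes, supported in a slab that contains about $n\rho$ examples. When these numbers agree, no bounded density can raise most of the probes far above their noise level.

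**3.2 The Regularizer.** For a small constant $\varepsilon>0$, compute

$$U_a=\frac\varepsilon{\sqrt n}\sum_ie_a(z_i)\delta_{z_i},\qquad\hat\Omega_a(\theta)=\frac\varepsilon{\sqrt n}\sum_ie_a(z_i)\ell_1(z_i,\theta)\delta_{z_i}\in\mathcal H^m.$$

Let $\hat Q$ and $\hat G$ be the empirical averages of $\nabla\ell$ and $\ell\ell^\tau$ at $\hat\theta$. Put $\hat A=\hat Q^{-1}\hat G$ and $M=\hat A^{-1}J$, and define

$$\Phi(U)=\frac{U(1)}{1+\|U\|^2},\qquad\beta(U)=\frac{\|U\|^2}{1+\|U\|^2}.$$

Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^m$, and let $\chi_t=t^{-m}\chi(\cdot/t)$. We use three vector fields:

$$\begin{aligned}
w_1(\theta)&=h\int J\nabla\chi_h(\theta-a)\,\Phi(U_a)\,da,\\
w_2(\theta)&=h\int\chi_h(\theta-a)\,M^\tau\,\Phi'(U_a)[\hat\Omega_a(\theta)]\,da,\\
w_3(\theta)&=\frac{C_1\varepsilon}\rho\int_h^\rho\!\!\int\frac{\theta-a}t\,\chi_t(\theta-a)\,\beta(U_a)\,da\,dt.
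\end{aligned}\tag{3.3}$$

The derivative $\Phi'$ acts componentwise, and $C_1$ is the constant in equation F.5.

The field $w_1$ is a divergence-free rotation. Together with $w_2$, it produces a commutator term proportional to equation 3.2, which is positive wherever the probe is small. The field $w_3$ transfers part of this gain to the few places where the probe is large.

Now let $\mathcal K$ be any compact set of twisted pairs. Cover it by finitely many neighborhoods $\mathcal O$. Choose smooth weights $\vartheta_{\mathcal O}\ge0$, compactly supported in them, whose sum is one near $\mathcal K$. Set

$$g=\sum_{\mathcal O}\vartheta_{\mathcal O}(\hat\theta,\hat A)\,\hat A^{-1}(w_1+w_2+w_3)(\hat\theta),\qquad r(\theta)=\theta\cdot\hat Qg,\tag{3.4}$$

where each term uses its own probes. We reset $g$ to zero if it is undefined or exceeds a large fixed constant in norm. For $D^+$, we use the same $n,h,\rho$ and let the sums run over $n+1$ examples.

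**Lemma 5.** *If $\varepsilon$ is small enough, then $E[\mathcal Tg]\ge c/\rho$ for large $n$, uniformly over all $P$ regular with constant $\Lambda$ and with $(\theta^*,A)\in\mathcal K$.*

**Theorem 3.** *Let $k>2s$, and let $\mathcal K$ be a compact set of twisted pairs. Use the regularizer 3.4 with $\alpha=\eta\,n^{\gamma/2}$, where $\eta>0$ is a sufficiently small constant. For all large $n$,*

$$E_D[L_P(\bar\theta)]\le E_D[L_P(\hat\theta)]-c\,n^{-2+\gamma}$$

*simultaneously for all $P$ regular with constant $\Lambda$ and with $(\theta^*,A)\in\mathcal K$.*

The proofs are in appendixes D to G. The class in theorem 3 need not be a small neighborhood, and the rule uses no reference distribution. The gradient of $r$ is bounded, so a rescaling makes $r$ $1$-Lipschitz.

## 4 Examples

The following examples have $q=1$. In each, we assume that the distribution is regular and that a kink of the optimum meets the interior of $X$.

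**4.1 Huber Regression.** Let $x=(x',x_k)$ consist of $k-1$ covariates and the response, and let $Y$ be a single point. For the residual $t=x_k-\theta\cdot(x',1)$, the loss of Huber (1964) is

$$d=\tfrac12t^2-\tfrac12(t-1)_+^2-\tfrac12(-t-1)_+^2 .$$

The two kinks are disjoint, and $\nabla\varphi=\mp(x',1)$, so T1 and T2 hold. If $(x',1)$ is an eigenvector of $A^\tau$ for all $x'$ in an open set, then $A$ is scalar. Thus the distribution is twisted exactly when $G$ is not proportional to $Q$. In that case, with three covariates, the guaranteed gain has exact order $n^{-32/17}$.

**4.2 Neural Networks.** Consider a smooth network $f(x,\theta)$ with a freely adjustable affine first layer, trained with the squared hinge loss $(1-yf)_+^2$ for $y=\pm1$. Transversality means that the input gradient of $f$ is nonzero where $f=\pm1$. Affine changes of the input are changes of the parameter, and they shift and tilt these surfaces freely. Hence T1 and T2 hold.

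Consider also $f=\sum_jv_j\sigma(w_j\cdot x+b_j)$ with the exponential linear unit $\sigma$ (Clevert, Unterthiner, & Hochreiter, 2016), trained with the logistic loss. The kinks are the hyperplanes $w_j\cdot x+b_j=0$. If they are transversal and $v_j\ne0$, then T1 and T2 hold.

In both cases, the remaining condition is generic.

**Lemma 6.** *Let $k\ge2$, and let $P_0$ be regular and satisfy T1 and T2. Then every $\mathcal P_\delta$ contains a twisted distribution.*

The proof is in appendix H. The second network, with $k\ge4$, shows both regimes. Around a realizable teacher, the guaranteed gain has order $n^{-2}$. Around suitable arbitrarily close unrealizable teachers, it has order $n^{-2+\gamma}$.

## 5 Conclusion and Discussion

We have determined how much any learning rule can be guaranteed to improve on training error minimization for two broad classes of regular problems. For smooth losses, the order is $1/n^2$. For twisted piecewise smooth problems above the critical dimension, it is $n^{-2+\gamma}$, and the regularization strength must grow like $n^{\gamma/2}$. No smoothness of the data density is used. The improvement comes from the mismatch between $G$ and $Q$.

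The results are asymptotic, and we make no claim that the proposed regularizer is useful at moderate sample sizes. A logarithmic gap remains at $k=2s$. For $k>2s$, we have not determined the order at distributions that are neither twisted nor well specified. Losses with discontinuous gradients, including those of ReLU networks, and singular optima are outside our assumptions.

## Appendix A. Basic Estimates and Proof of Lemma 1

By transversality, a slab $\{|\varphi_j(\cdot,\theta)|\le t\}$ has measure $O(t)$. Also,

$$\|\nabla\ell(z,\theta)-\nabla\ell(z,\theta')\|\le C|\theta-\theta'|+C\,1\{\min_j|\varphi_j(x,\theta)|\le C|\theta-\theta'|\}.\tag{A.1}$$

Hence $\nabla\nabla L_P$ is Lipschitz. Moreover, the entries of $\ell$, $\nabla\ell$, and $\ell\ell^\tau$, indexed by $\theta$, form bounded classes with polynomial $L^2(P)$ bracketing numbers.

Let $\zeta$ be $\sqrt n$ times the largest deviation of an empirical mean from its expectation over these classes. For classes of this kind,

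$$\Pr(\zeta>t)\le Ce^{-ct^2}\tag{A.2}$$

(van der Vaart & Wellner, 1996, theorem 2.14.9). If $\zeta\le c\sqrt n$, then $\hat L$ is strongly convex, $\nabla\hat L(\hat\theta)=0$, and $|\hat\theta-\theta^*|\le C\zeta/\sqrt n$.

If $\zeta\le\log n$, the minimizer $\hat\theta^+$ for $D^+$ is interior for every $z'$ and satisfies $n\nabla\hat L(\hat\theta^+)=-\ell(z',\hat\theta^+)$. Integrating the Hessian between the two minimizers gives

$$\hat\theta^+-\hat\theta=-n^{-1}Q^{-1}\ell(z',\hat\theta)+O(n^{-3/2}\log n).\tag{A.3}$$

To prove lemma 1, use strong convexity:

$$L_P(\hat\theta)-L_P(\tilde\theta)\le\nabla L_P(\hat\theta)\cdot(\hat\theta-\tilde\theta)-|\hat\theta-\tilde\theta|^2/(2\Lambda).$$

Conditioning on $D$ replaces the gradient by $\mu$. Completing the square gives the first bound, and the Cauchy–Schwarz inequality gives the second. ∎

## Appendix B. Proof of Lemma 2

For smooth $F$, we have $F(t_+^{q+1})=F(0)+t_+^{q+1}\int_0^1F'(ut^{q+1})\,du$. Apply this to each kink argument and differentiate. We obtain

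$$\ell=\sum_{I\subset\{1,\dots,H\}}a_I(z,\theta)\prod_{j\in I}(\varphi_j)_+^q\tag{B.1}$$

with smooth $a_I$.

Let $X_j=\{x\in X:|\varphi_j(x,\theta_0)|\le C_0\rho\}$, where $C_0$ is so large that outside $X_j$, the function $\varphi_j$ does not vanish for $|\theta-\theta_0|\le2\rho$. Outside $X_j$, absorb the factor $(\varphi_j)_+^q$ into the coefficient. Then equation B.1 holds with $a_I$ vanishing unless $x\in\bigcap_{j\in I}X_j$. The $\theta$-derivatives of $a_I$ are bounded uniformly in $z$ and $\rho$.

Multiply each component of $a_I$ by a cutoff in $(\theta-\theta_0)/\rho$, and expand it in a real Fourier series in that variable. The coefficients decay faster than any power, uniformly in $z$. Moving a power of the frequency from one factor to the other, we can write the component, for $|\theta-\theta_0|\le\rho$, as

$$\sum_ib_i(\theta)a_{I,i}(z),\qquad\sum_ib_i(\theta)^2\le C,\qquad\sum_i\|a_{I,i}\|_\infty\le C.\tag{B.2}$$

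The series converges uniformly, so it may be truncated with arbitrarily small error.

For $I=\emptyset$, use the functions $\rho a_{I,i}$ and the coefficients $b_i/\rho$. This accounts for the term $\rho^{-2}$.

Let $I\ne\emptyset$. For small $\rho$, transversality lets us cover $\bigcap_{j\in I}X_j$ by compact parts of finitely many fixed charts, in each of which the $\varphi_j(\cdot,\theta_0)$, $j\in I$, are coordinates. Splitting $a_I$ by indicator functions, we may work in one chart. Divide those coordinates by $\rho$, and call the resulting variable $\xi\in\mathbb R^k$. Each $\varphi_j(x,\theta)/\rho$, $j\in I$, has bounded $\xi$-derivatives, and its derivative in its own coordinate is $1+O(\rho)$.

Let $B_\theta(\xi)$ be $\prod_{j\in I}(\varphi_j/\rho)_+^q$ times a fixed cutoff that equals one on the relevant region. Its differences of order $q+1$ with step length $t$ are $O(t^q)$ on a set of measure $O(t)$ and $O(t^{q+1})$ elsewhere. Their $L^2$ norm is therefore $O(t^s)$, so $B_\theta$ is bounded in the Besov space $B^s_{2,\infty}$.

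Consequently, in a sufficiently regular compactly supported orthonormal wavelet basis $\{\Psi_{l,v}\}$, its coefficients at level $l\ge0$ have $\ell^2$ norm $O(2^{-ls})$ (Meyer, 1992). Keep the levels $l\le l_*$, where $2^{l_*}\asymp\rho/h$. In the original variables, the $L^2$ error is at most $C\rho^{q}\rho^{1/2}2^{-l_*s}\le Ch^s$.

For weights $\omega_l>0$ with bounded sum, use the functions

$$\omega_l\,2^{-lk/2}\,\Psi_{l,v}(\xi)\,a_{I,i}(z).$$

The sum of their absolute values is bounded and is supported on a set of measure $O(\rho)$. The sum of the squared coefficients is at most

$$C\rho^{2q}\sum_{l\le l_*}2^{l(k-2s)}\omega_l^{-2}.$$

Note that $k-2s$ is an integer. Choose $\omega_l=2^{-l/4}$, $1/(l_*+1)$, or $2^{(l-l_*)/4}$ according as it is negative, zero, or positive. This gives the stated values of $V$. ∎

## Appendix C. Proof of the Upper Bounds in Theorem 1

If $H=0$ or $k\le2s$, take $\rho$ to be a small constant and $h=n^{-1/(2s)}$. Otherwise use equation 2.4. In all cases, $h\ge n^{-1/3}$. We construct a prior for which

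$$n^2E|\mu|^2\le C(\rho^{-2}+V+nh^{2s}).\tag{C.1}$$

By lemma 1 and equation 2.5, this proves every upper bound on $\Gamma_n$ except the well-specified one.

*The prior.* To the functions of lemma 2, add the $m$ components of $\rho\,\ell(z,\theta_0)$, with coefficients $c_j=0$. Let the $u_j$ be independent with density $\pi(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$, and put

$$dP_u\propto\exp\Big(\varepsilon_0\sum_ju_jf_j\Big)dP_0 .$$

The density ratio differs from one by $O(\varepsilon_0)$ uniformly and by $O(\varepsilon_0\rho)$ in $L^1$. For a small constant $\varepsilon_0$, we therefore have $P_u\in\mathcal P_\delta$ and $|\theta^*-\theta_0|\le\rho/2$.

Let $u'$ denote the $m$ added coordinates and $u''$ the others. For $|\theta-\theta_0|\le\rho$, the Jacobian of $u'\mapsto\nabla L_{P_u}(\theta)$ is

$$\varepsilon_0\rho\operatorname{Cov}_{P_u}\big(\ell(z,\theta),\ell(z,\theta_0)\big).$$

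Its symmetric part is at least $c\rho I$. Since $|\theta^*-\theta|\le2h$ implies $|\nabla L_{P_u}(\theta)|\le Ch$, this event confines $u'$ to a set of diameter $O(h/\rho)$. Hence

$$\Pr(|\theta^*-\theta|\le2h\mid u'')\le C(h/\rho)^m.\tag{C.2}$$

*A posterior identity.* The scores $\sigma_j=\pi'(u_j)/(\varepsilon_0\pi(u_j))$ are independent and centered, with bounded variance. The joint density of $(u,D)$ vanishes at $u_j=\pm1$. Integrating its $u_j$-derivative shows that

$$S_j=\sigma_j+\sum_if_j(z_i)-nE_{P_u}f_j$$

has posterior mean zero.

Put $S(\theta)=\sum_jc_j(\theta)S_j$ for $|\theta-\theta_0|\le\rho$, and $S=0$ elsewhere. Let $K$ be a bounded kernel on the unit ball with integral one and vanishing moments of orders $1,\dots,q$, and let $K_h=h^{-m}K(\cdot/h)$. Since $\hat\theta$ depends only on $D$, the variable $(K_h*S)(\hat\theta)$ has posterior mean zero. By Jensen's inequality,

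$$n^2E|\mu|^2\le E\big|n\nabla L_{P_u}(\hat\theta)+(K_h*S)(\hat\theta)\big|^2.\tag{C.3}$$

*Estimation of the right side.* Write

$$\Xi=\sum_jc_j\sigma_j,\qquad N=n(\nabla\hat L-\nabla L_{P_u}).$$

Let $R(\theta)$ be the centered sample sum of $\ell(\cdot,\theta)-\sum_jc_j(\theta)f_j$. Then $S=\Xi+N-R$ for $|\theta-\theta_0|\le\rho$.

On the event $\zeta\le ch\sqrt n$, we have $|\hat\theta-\theta^*|\le h$, and the vector in equation C.3 equals

$$(K_h*\Xi)(\hat\theta)-(K_h*R)(\hat\theta)+(K_h*N-N)(\hat\theta).$$

The square of the first term is at most $Ch^{-m}\int_{|\theta-\theta^*|\le2h}|\Xi|^2d\theta$. As $\Xi$ depends only on $u''$, equation C.2 bounds its expectation by

$$C\sup_\theta E|\Xi(\theta)|^2\le C(\rho^{-2}+V).$$

The second term has the same integral bound with $R$ in place of $\Xi$. Since $E[|R(\theta)|^2\mid u]\le Cnh^{2s}$, it contributes $O(nh^{2s})$.

For the third term, $N$ is $C\sqrt n\,\zeta$-Lipschitz, so replacing $\hat\theta$ by $\theta^*$ costs $O(\zeta^2)$. This has bounded second moment. At $\theta^*$, the function $K_h*\ell-\ell$ is $O(h^q)$ on slabs of measure $O(h)$ and $O(h^{q+1})$ elsewhere. Its centered sample sum thus has second moment $O(nh^{2s})$.

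The complementary event has probability at most $C\exp(-cn^{1/3})$ given $u$. The vector is always at most $n^C(1+\int|\Xi|\,d\theta)$ in norm, so this event is negligible. This proves equation C.1.

*The strength.* For a $1$-Lipschitz regularizer, strong convexity of $\hat L$ gives $|\bar\theta-\hat\theta|\le C\alpha_n/n$ outside an exponentially rare event. The second bound of lemma 1 now gives the last assertion of part (c).

*The well-specified case.* Draw $\theta^*=\theta_0+\varepsilon_0u$, with $m$ independent coordinates of density $\pi$, and take $P=e^{-d(\cdot,\theta^*)}\lambda_0$. For small $\varepsilon_0$, this distribution lies in $\mathcal P_\delta$ and has optimum $\theta^*$. Integration by parts shows that $\sigma-N(\theta^*)$ has posterior mean zero. Therefore

$$n\mu=E\big[n\nabla L_P(\hat\theta)+N(\theta^*)-\sigma\mid D\big].$$

Outside an exponentially rare event, the first two terms sum to $N(\theta^*)-N(\hat\theta)=O(\zeta^2)$. Hence $n^2E|\mu|^2\le C$, and lemma 1 applies. ∎

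## Appendix D. Proof of Lemma 3 and of the Lower Bound in Theorem 1

By exchangeability, $E[\ell(z',\hat\theta^+)\cdot g(D^+)]$ is unchanged if $\ell(z',\hat\theta^+)$ is replaced by its average over $D^+$. That average vanishes when $\hat\theta^+$ is interior, so the expectation is $o(1/n)$. Consequently,

$$nE[\ell(z',\hat\theta)\cdot g(D)]=E[\mathcal Tg]+nE\big[\{\ell(z',\hat\theta)-\ell(z',\hat\theta^+)\}\cdot g(D^+)\big]+o(1).$$

The left side is $nE[\nabla L_P(\hat\theta)\cdot g(D)]$. By equations A.2 and A.3, the middle term on the right is $O(E|g(D^+)|)+o(1)$. This proves the lemma.

For $g=\hat\theta-\theta_0$, equation A.3 gives $E[\mathcal Tg]=\operatorname{tr}A+o(1)$. On $\mathcal P_\delta$, we also have $E|g(D^+)|\le C\delta+o(1)$. For small $\delta$, the rule $\hat\theta-\eta g/n$ therefore gains at least $(c\eta-C\eta^2)/n^2$. A small $\eta$ gives the lower bound in theorem 1. ∎

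## Appendix E. Proof of Lemma 4

By T2, there is a $k$-dimensional subspace $E_0\subset\mathbb R^m$ on which

$$\Delta\mapsto(\nabla\varphi\cdot\Delta,\ \partial_{v_2}\nabla\varphi\cdot\Delta,\dots,\partial_{v_k}\nabla\varphi\cdot\Delta)$$

is injective at the base point. We claim that for nearby parameters $a$ and $a+\Delta$ with $\Delta\in E_0$,

$$\Big|\int e_ae_{a+\Delta}\,d\lambda\Big|\le C(1+|\Delta|/h)^{-k-1}.\tag{E.1}$$

Since $\int e_a^2\,d\lambda\le C$, only $|\Delta|\ge Ch$ needs proof.

Use the coordinates $x_1=\varphi(x,a)$ and $x_2,\dots,x_k$, the latter along $v_2,\dots,v_k$. Then $\varphi(x,a+\Delta)=x_1+|\Delta|\,\omega(x)$, where $\omega$ has uniformly bounded derivatives. By injectivity and continuity, on a small coordinate box containing the support of the cutoff, either $|\omega|\ge c$ throughout or $|\partial_j\omega|\ge c$ throughout for some $j\ge2$.

In the first case, the two probes have disjoint supports. In the second, replace $x_j$ by $\omega$ as a coordinate. The integral in this coordinate is

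$$\int\psi\big((x_1+|\Delta|\omega)/h\big)\,\tilde\kappa(\omega)\,d\omega,$$

where $\tilde\kappa$ is smooth and compactly supported with bounded derivatives. Taylor's formula and the vanishing moments bound it by $C(h/|\Delta|)^{k+1}$. The remaining integration costs $h^{-1}\int|\psi(x_1/h)|\,dx_1\le C$. This proves equation E.1.

By Schur's test, on each affine slice parallel to $E_0$,

$$\int\Big(\int fe_a\,d\lambda\Big)^2da\le Ch^k\int f^2\,d\lambda,$$

where $a$ is restricted to $|a-\theta|\le t$. These probes are supported in $\{|\varphi(x,\theta)|\le Ct\}$, so $f$ may be restricted to that set. Integration over the slices contributes $Ct^{m-k}$ and gives the scalar version of the lemma.

Finally, apply this version to $fu_l$, where $\{u_l\}$ is an orthonormal basis of the Sobolev space, and sum over $l$. Since $\sum_lu_l(z)^2=\|\delta_z\|^2\le C$, the lemma follows. ∎

## Appendix F. Proof of Lemma 5

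We treat one term of equation 3.4. Write $\vartheta$ for its weight at $D$ and $w=w_1+w_2+w_3$. For fixed arguments, put $\bar U_a=EU_a$ and $\Omega_a(\theta)=E\hat\Omega_a(\theta)$.

For $|\theta-a|\le2h$, we have $|\ell_1|+h\|\nabla\ell_1\|\le Ch^q$ on the support of $e_a$. Also, $E|e_a|\le Ch^{1/2}$, $Ee_a^2\le C$, and $\sqrt n\,h^s=1/\rho$. Using the slab estimate for the last bound, we get

$$\|\Omega_a\|\le\frac{C\varepsilon}\rho,\qquad\|\nabla\Omega_a\|\le\frac{C\varepsilon}{\rho h},\qquad\operatorname{Lip}(\nabla\Omega_a)\le\frac C{\rho h^2}.\tag{F.1}$$

*Step 1: A good event.* With probability $1-O(n^{-3})$, we have $\zeta\le\log n$ and, uniformly in the parameters,

- each slab $\{|\varphi_j(\cdot,\theta)|\le C/n\}$ contains $O(\log n)$ examples;
- $\|U_a-\bar U_a\|\le C\log n$;
- $\|\hat\Omega_a-\Omega_a\|+h\|\nabla\hat\Omega_a-\nabla\Omega_a\|\le Ch^q\log n$ for $|\theta-a|\le2h$.

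To see this, use Bernstein's inequality in Hilbert space (Pinelis, 1994). A sum of independent centered terms, bounded by $B$ and with total second moment $v$, exceeds $C(\sqrt{vt}+Bt)$ in norm with probability at most $2e^{-t}$. In the first two items, $B$ and $\sqrt v$ are $O(1)$. In the third, they are $O(h^q)$.

Take $t=C\log n$ on a parameter net of mesh $n^{-10}$. The first item extends off the net by widening the slabs. The other summands change negligibly off the net unless a kink is crossed, and by the first item, this happens for $O(\log n)$ of them.

We work on this event. There $w_1$ and $w_3$ are bounded and $|w_2|\le Ch/\rho$, for both $D$ and $D^+$, so $g$ is not reset. We may assume $(\hat\theta,\hat A)\in\mathcal O$, since otherwise the weight vanishes for both samples when $n$ is large.

By equations A.1 and A.3, adding $z'$ changes $\hat A$, $M$, and the weight by $O(n^{-1}\log n)$. These changes contribute $O(\log n)$ to $\mathcal Tg$. It remains to account for the motion of $\hat\theta$ and for the changes of $U_a$ and $\hat\Omega_a$.

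*Step 2: Motion of $\hat\theta$.* Let $w^\circ$ be $w$ with $\Omega_a$ in place of $\hat\Omega_a$. By equation F.1 and step 1, its Jacobian satisfies

$$\|\nabla w^\circ\|\le C/h,\qquad\operatorname{Lip}(\nabla w^\circ)\le C/h^2,\qquad\|\nabla w-\nabla w^\circ\|\le Ch^q\log n.$$

Insert equation A.3 into equation 3.1. Since $h\ge n^{-1/3}$ and $\hat A=A+O(n^{-1/2}\log n)$, the contribution is

$$\vartheta\operatorname{tr}\big(\hat A^{-1}\nabla w^\circ\,Q^{-1}G\big)+O(1)=\vartheta\operatorname{div}w^\circ(\hat\theta)+O(1).$$

Antisymmetry of $J$ gives $\operatorname{div}w_1=0$. For $w_3$, use $\operatorname{div}_v\{v\chi_t(v)/t\}=-\partial_t\chi_t(v)$. With all kernels evaluated at $\hat\theta-a$, we obtain

$$\begin{aligned}
\operatorname{div}w^\circ={}&h\int(M\nabla\chi_h)\cdot\Phi'(U_a)[\Omega_a]\,da+h\int\chi_h\,\Phi'(U_a)[\operatorname{div}(M^\tau\Omega_a)]\,da\\
&+\frac{C_1\varepsilon}\rho\int(\chi_h-\chi_\rho)\,\beta(U_a)\,da.
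\end{aligned}\tag{F.2}$$

*Step 3: Changes of the probes.* The change of $\hat\Omega_a$ contributes $O(h\sqrt n\,h^s)=O(h/\rho)$. The change of $U_a$ is $\Delta U_a=\varepsilon n^{-1/2}e_a(z')\delta_{z'}$.

Each field integrates one of $\Phi,\Phi',\beta$ against a kernel. These three functions have first derivatives bounded by $C/(1+\|U\|)$ and bounded second derivatives. The kernels have $L^1(da)$ norm $O(1)$, and they are $C/h$-Lipschitz in $\theta$ in that norm.

Evaluating the kernels at $\hat\theta$ instead of $\hat\theta^+$ thus costs $O(h^{-1}(nh)^{-1/2})=O(1)$. The quadratic Taylor remainder costs $O(\sup_a nE_{z'}\|\Delta U_a\|^2)=O(1)$. The linear term involves

$$nE_{z'}[\ell(z',\hat\theta)\Delta U_a]=\Omega_a(\hat\theta)+\ell_0(\cdot,\hat\theta)\,\bar U_a .$$

Multiplication by $\ell_0$, after a fixed cutoff, is bounded on $\mathcal H$. Hence the last term has norm at most $C(\|U_a\|+\log n)$. Because the derivatives decay in $\|U_a\|$, it contributes $O(\log n)$.

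We are left with $\Omega_a(\hat\theta)$. Through $w_1$, it contributes

$$-\vartheta h\int(M\nabla\chi_h)\cdot\Phi'(U_a)[\Omega_a]\,da,\tag{F.3}$$

which cancels the first term of equation F.2. Through $w_2$, whose kernel has norm $O(h/\rho)$, it contributes $O(h/\rho^2)=o(1/\rho)$.

For $w_3$, apply lemma 4 to the components of $f=p\,\ell_1(\cdot,\hat\theta)$:

$$\int\chi_t\,\|\Omega_a(\hat\theta)\|^2da\le Cn(h/t)^kt^{2s}=C\rho^{-2}(h/t)^{k-2s}.$$

Since $k-2s\ge1$, the contribution through $w_3$ is at most

$$C\rho^{-2}\int_h^\rho(h/t)^{1/2}dt=o(1/\rho)\tag{F.4}$$

in absolute value.

*Step 4: The commutator term.* Put $Z_a=\operatorname{div}(M^\tau\Omega_a)(\hat\theta)\in\mathcal H$ for $|a-\hat\theta|\le h$. We have

$$\operatorname{div}(M^\tau\ell_1)=q(q+1)\,\varphi_+^{q-1}\,c_*\nabla\varphi^\tau M\nabla\varphi+O(\varphi_+^q).$$

Where $\varphi(x,\hat\theta)>0$, we have $\varphi(x,a)/h>-b$, and so $e_a\ge0$. On the set where $\varphi(x,a)/h\in[b+1,b+2]$ and $\kappa\ge c$, we have $\varphi(x,\hat\theta)\ge h$ and $e_a\ge ch^{-1/2}$. For small $\mathcal O$, this set has probability at least $ch$.

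Equations 3.2 and F.1 now give

$$hZ_a(1)\ge c_1\varepsilon/\rho,\qquad h\|Z_a\|\le C\varepsilon/\rho .$$

Direct differentiation shows that $|\Phi'(U)[Z]-Z(1)|\le C\beta(U)\|Z\|$. Therefore

$$h\,\Phi'(U_a)[Z_a]\ge\frac\varepsilon\rho\big\{c_1-C_1\beta(U_a)\big\}.\tag{F.5}$$

The constants $c_1$ and $C_1$ do not depend on $\varepsilon$, and we choose them common to all neighborhoods.

*Step 5: Averaging.* When we combine equations F.2 to F.5, the terms containing $\chi_h\beta$ cancel. The total contribution to $\mathcal Tg$ is at least

$$\vartheta\,\frac\varepsilon\rho\Big\{c_1-C_1\int\chi_\rho(\hat\theta-a)\beta(U_a)\,da\Big\}-o(1/\rho).$$

On the good event, $|\hat\theta-\theta^*|\le\rho$, so the integral is at most $C\rho^{-m}\int_{|a-\theta^*|\le2\rho}\|U_a\|^2da$. If $\vartheta$ can be positive on this event, then $(\theta^*,A)\in\mathcal O$.

Now $E\|U_a\|^2\le\|\bar U_a\|^2+C\varepsilon^2$. By lemma 4 with $f=p$ and equation 2.5, the expectation of the last bound is at most

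$$C\varepsilon^2\{n\rho(h/\rho)^k+1\}=2C\varepsilon^2.$$

The weights sum to one on the good event, and $|\mathcal Tg|\le Cn$ off it. Hence

$$E[\mathcal Tg]\ge\frac\varepsilon\rho(c_1-C\varepsilon^2)-o(1/\rho),$$

which proves the lemma for small $\varepsilon$. ∎

## Appendix G. Proof of Theorem 3

Here $\alpha=\eta/\rho$. If $\zeta\le\log n$, then $\bar\theta$ is interior and $n\nabla\hat L(\bar\theta)=-\alpha\hat Qg$. As in equation A.3,

$$\bar\theta-\hat\theta=-\frac\alpha n\{g+O(n^{-1/2}\log n)\}.$$

On the same event, $|\nabla L_P(\hat\theta)|\le Cn^{-1/2}\log n$. Taylor's formula, equation A.2, and lemmas 3 and 5 give

$$E[L_P(\hat\theta)-L_P(\bar\theta)]\ge\frac\alpha{n^2}\Big(\frac c\rho-C\log^2n-C\alpha\Big).$$

For small $\eta$ and large $n$, this is at least a positive multiple of $(n\rho)^{-2}=n^{-2+\gamma}$. ∎

## Appendix H. Proof of Lemma 6

Evaluate all functions at $\theta_0$. Let $\nu(x)=\nabla\varphi$ on a small connected piece of the kink where T1 and T2 hold, and let $W$ be the span of these vectors. By T2, $\dim W\ge2$. If a distribution with optimum $\theta_0$ is not twisted, every $\nu(x)$ is an eigenvector of $QG^{-1}$. The eigenvalue is constant by continuity, so $QG^{-1}$ acts as a scalar on $W$.

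Consider bounded functions $f$ that are orthogonal in $L^2(P_0)$ to $1$ and to the entries of $\ell$ and $\ell\ell^\tau$. The matrices $E_{P_0}[f\nabla\ell]$ form a linear space. A symmetric matrix $B$ is orthogonal to this space only if $\operatorname{tr}(B\nabla\ell)$ is almost everywhere a linear combination of those functions, which are $C^{q-1}$ in $x$. On the other hand, up to a $C^{q-1}$ function,

$$\operatorname{tr}(B\nabla\ell)=q(q+1)\,c_*\,\varphi_+^{q-1}\,\nabla\varphi^\tau B\nabla\varphi .$$

Thus $\nu^\tau B\nu=0$ on the kink. It follows that for a fixed $\nu=\nu(x)$, some such $f$ satisfies $E_{P_0}[f\nabla\ell]=\nu\nu^\tau$.

For small $t\ne0$, the distribution $(1+tf)P_0$ is regular and lies in $\mathcal P_\delta$. It has the same optimum and the same $G$ as $P_0$, and its Hessian is $Q+t\nu\nu^\tau$. If neither distribution were twisted, the rank-one map $\nu\nu^\tau G^{-1}$ would act as a scalar on $W$. This scalar would be $\nu^\tau G^{-1}\nu>0$, contradicting $\dim W\ge2$. ∎
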